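# Privacy Knapsack: A Direct Proof of Hardness and Approximability

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy gives each block of user data a finite budget, and a scheduler must choose which tasks may spend it. Tholoniat et al. model this choice as the *privacy knapsack* problem. They show that it is NP-hard, that it has a fully polynomial time approximation scheme (FPTAS) on one block, and that it has none on two or more blocks unless P = NP. Their proof cites a classical knapsack theorem for each statement. This paper proves all three in about a page, assuming only that circuit satisfiability is NP-hard. Both negative statements come from one linear equation per gate, which replaces the usual passage through 3-SAT and its variable and clause gadgets. We also show that the single-block guarantee claimed for the DPack scheduler is false for weighted tasks, and we prove a corrected version.

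## 1 Introduction

Every differentially private (DP) computation uses up part of the privacy budget of the data it reads. Systems that run many such computations therefore need to schedule that budget [12, 14]. Tholoniat et al. [18] ask for the schedule of greatest total utility, and formalize the question as privacy knapsack. Their main theoretical result, Properties 1–3 of [18], determines the complexity of this problem and motivates the design of their scheduler, DPack.

Their proofs are brief because the work is done elsewhere. They cite the NP-hardness of knapsack, an FPTAS for knapsack, and the impossibility of an FPTAS for two-dimensional knapsack [10]. Each cited theorem is the single-order case of the property being proved. Behind the last one lies a chain of reductions from circuits to 3-CNF formulas, then to subset sum, then to subset sum with a prescribed cardinality, and finally to two dimensions.

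In this paper, we prove the three properties without citing any knapsack or subset sum theorem. We write each NAND gate of a circuit as the equation $x+y+2z+s=3$, and read the left-hand sides as the decimal digits of one number. The resulting coefficients serve directly as task demands. One block gives NP-hardness, and a second block with complementary demands rules out an FPTAS. The single-block FPTAS takes one induction.

The ingredients are known, and we credit them in §5. Our contribution is the shorter route to the two negative properties. The positive property uses Sahni's interval partitioning [17], for which we claim no novelty.

§2 defines the problem. §3 states the results, explains the constructions, and corrects the guarantee for DPack. §4 discusses scope, §5 covers earlier work, and §6 concludes. The complete proofs of Properties 1–3 are in Appendix A.

## 2 Background

### 2.1 Privacy Scheduling Background

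Rényi DP [16] tracks privacy loss at each *order* in a fixed finite set $A\neq\emptyset$, and losses add up at each order. A block stays protected as long as one of its orders is within budget.

**Problem formulation.** There are $n$ tasks and $m$ blocks. Task $i$ has weight $w_i>0$ and demand $d_{ij\alpha}\ge 0$ on block $j$ at order $\alpha$, where the capacity is $c_{j\alpha}$. All inputs are rationals written in binary. For $S\subseteq[n]$, we write $w(S)=\sum_{i\in S}w_i$, and likewise for other quantities indexed by tasks. The allocation $S$ is *feasible* if

$$\forall j\in[m]\ \ \exists\alpha\in A:\quad d_{j\alpha}(S)\le c_{j\alpha}. \tag{1}$$

Some capacities may be negative, but we assume that the empty allocation is feasible, since otherwise none is. Let $w^{\max}$ be the largest weight of a feasible allocation. The decision problem asks whether $w^{\max}$ reaches a given threshold.

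When $m=1$, we drop the index $j$ and say that $S$ *fits at* $\alpha$ if $d_\alpha(S)\le c_\alpha$.

### 2.2 Complexity Background

**Approximation schemes.** An FPTAS takes an instance and a number $\eta>0$, and returns a feasible $S$ with $w^{\max}\le(1+\eta)\,w(S)$. Its running time is polynomial in the input length and $1/\eta$.

**Circuit satisfiability.** Our proofs use one external result, the Cook–Levin theorem in circuit form [2, Theorem 34.7]: *it is NP-hard to decide whether a Boolean circuit outputs 1 on some input.*

As usual, we take every gate to be a two-input NAND, whose inputs may coincide. Each NOT, binary AND or binary OR costs at most three such gates. We also delete unused inputs and assume that the output is computed by a gate.

## 3 The Complexity of Privacy Knapsack

The following properties hold for every choice of $A$. They are numbered as in [18] and proved in Appendix A.

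**Property 1.** *Deciding privacy knapsack is NP-hard, even with one block.*

**Property 2.** *With one block, privacy knapsack has an FPTAS that uses $O(|A|\,n^2(1+1/\eta))$ arithmetic operations.*

**Property 3.** *For each fixed $m\ge2$, an FPTAS for privacy knapsack with $m$ blocks would imply P = NP, even if it handled only unit weights.*

### 3.1 From Circuits to Demands

**One equation per gate.** For bits $x$ and $y$, write $3-x-y$ in binary as $2z+s$. The high bit $z$ equals 1 unless $x=y=1$, so it is $\mathrm{NAND}(x,y)$. Therefore, for bits $x,y,z$,

$$z=\mathrm{NAND}(x,y)\iff \exists s\in\{0,1\}:\ x+y+2z+s=3. \tag{2}$$

The sum in Eq. 2 never exceeds 5, so each gate can occupy its own decimal digit. One more digit requires the output to be 1.

**Example.** Take the circuit with a single gate, $z=\mathrm{NAND}(x,y)$. Putting the gate in the tens digit and the output in the units digit gives

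$$10x+10y+21z+10s=31.$$

Tab. 1 shows the two-block workload built from this equation. Every task demands 31 in total, and the capacities add up to $4\cdot 31$. Four tasks can therefore run only by filling both blocks exactly. This happens when they are $z$, one of $x,y,s$, and two fillers. The three choices among $x,y,s$ correspond to the three satisfying inputs.

| | $x$ | $y$ | $z$ | $s$ | Each of 4 fillers | Capacity |
|---|---|---|---|---|---|---|
| Block 1 | 10 | 10 | 21 | 10 | 0 | 31 |
| Block 2 | 21 | 21 | 10 | 21 | 31 | 93 |

**Tab. 1. Workload for a one-gate circuit.** All weights are 1, and the values are the same at every order.

**What becomes simpler.** The shortest complete argument that we know in the literature combines the textbook hardness proof for subset sum [2, Ch. 34] with the two-dimensional reduction of [13, 1]. Its first part converts the circuit into a 3-CNF formula. It then creates two numbers per variable and two slack numbers per clause, with one family of digits for consistency and another for satisfaction. Each stage needs a correctness argument in both directions.

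Eq. 2 replaces both stages. It needs no clauses, negated literals or consistency digits, and correctness is a chain of equivalences. The second part of the argument keeps the known idea of complementary demands, which here takes the form of one two-sided inequality (Eq. 6).

### 3.2 Single-Block Algorithm

Alg. 1 treats each order separately. It extends a list of allocations one task at a time. Among allocations of nearly equal weight, it keeps only the one with the least demand.

**Algorithm 1: Single-block scheme**

```
N ← ⌈n(1 + 1/η)⌉
for each order α with c_α ≥ 0:
    L_α ← {∅}
    for i = 1, …, n:
        Extend: L_α ← L_α ∪ {K ∪ {i} : K ∈ L_α, K ∪ {i} fits at α}
        W ← largest weight of a set in L_α
        Prune:  if W > 0, group the sets K in L_α by ⌊N·w(K)/W⌋,
                and keep one set of least d_α(K) from each group
return the heaviest set in the final lists
```

Every listed set is feasible, so $W\le w^{\max}$ throughout. Each pruning step thus costs at most $w^{\max}/N$. The analysis needs neither a rounded instance nor a preliminary estimate of the optimum.

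### 3.3 The Guarantee for DPack

Property 5 of [18] calls DPack a $(\frac12+\eta)$-approximation on one block, and its proof concludes that $w^{\max}\le(\frac32+\eta)\,w(D)$ for DPack's output $D$. This claim is false as stated. Properties 1–3 do not depend on it.

Consider one block and positive demands. DPack approximates the knapsack at each order within a factor $1+\frac23\eta$, and selects the order $\hat\alpha$ with the best result. The set $K$ found at that order fits at $\hat\alpha$ and satisfies

$$w^{\max}\le(1+\tfrac23\eta)\,w(K). \tag{3}$$

DPack then scans the tasks by decreasing $w_i/d_{i\hat\alpha}$, and accepts each task that keeps the allocation feasible.

**Property 4.** *The ratio $w^{\max}/w(D)$ is unbounded, even with one block and two tasks.*

*Proof.* Let $M>2$, and use capacity $M$ at every order. Task 1 has weight 2 and demand 1 at every order. Task 2 has weight $M$ and demand $M$ at every order. DPack accepts task 1 and must then reject task 2. Hence $w(D)=2$, while $w^{\max}=M$. ∎

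The classical factor of 2 for greedy knapsack requires a comparison with the best single task, which DPack omits. The standard fractional bound [4] gives the following replacement. Let $P$ be the longest prefix of DPack's ordering that fits at $\hat\alpha$. If $P$ contains every task, DPack is optimal. Otherwise, let $b$ be the next task.

**Property 5.** *DPack satisfies $w^{\max}\le(1+\frac23\eta)\,(w(D)+w_b)$. If all weights are equal, then $w^{\max}\le(1+\frac23\eta)\,w(D)$.*

*Proof.* DPack accepts all of $P$. Write $d_i=d_{i\hat\alpha}$ and $\rho=w_b/d_b$. The quantity $w_i-\rho d_i$ is nonnegative on $P$ and nonpositive elsewhere, so $w(K)-\rho\,d(K)\le w(P)-\rho\,d(P)$. Since $d(K)\le c_{\hat\alpha}<d(P)+d_b$, we get $w(K)<w(P)+w_b$. With equal weights, this strict inequality gives $|K|\le|P|$. Both claims now follow from Eq. 3. ∎

The bound claimed in [18] therefore holds when the weights are equal, and also when $w_b\le w(D)/2$. If DPack is modified to accept the tasks of $K$ first, Eq. 3 gives the better factor $1+\frac23\eta$ for all weights.

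## 4 Applicability

Our hard instances have the same demands and capacities at every order, as do those of [18]. Properties 1 and 3 thus also cover traditional DP with additive composition. The instances use numbers with many digits, so they concern demands specified to high precision.

Property 3 excludes only *fully* polynomial schemes. For fixed $m$ and $\eta$, the $m$-dimensional knapsack problem has a polynomial-time $(1+\eta)$-approximation [5]. Running it on each of the $|A|^m$ ways to choose one order per block gives the same guarantee for privacy knapsack.

## 5 Related Work

The problem and Properties 1–3 are due to Tholoniat et al. [18]. We retain two of their observations: identical orders remove the existential quantifier from Eq. 1, and a single block can be solved one order at a time.

**Linear encodings of circuits.** Eq. 2 is the linear test for NAND that Groth, Ostrovsky and Sahai use in zero-knowledge proofs [6], written with a slack bit. Danezis et al. [3] characterize NP through affine constraints of this kind. Kamiyama [8] also encodes NAND circuits with coefficients 1 and 2, in a hardness proof for dynamic flows. Packing several equations into the digits of one number already appears in Karp's reduction to knapsack [9].

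**Multidimensional knapsack.** Korte and Schrader [11] and Magazine and Chern [15] ruled out an FPTAS in two dimensions. Unit weights with complementary demands come from this line of work (see [10]), and padding with zeros to fix a cardinality is folklore. The closest formulations to ours are the reduction of Kulik and Shachnai [13] and its recent presentation by Bringmann, Kulik and Węgrzycki [1]. Both take the hardness of a numerical sum problem as their starting point.

**Approximation schemes.** The first knapsack FPTAS is due to Ibarra and Kim [7]. Alg. 1 is Sahni's interval partitioning [17], run once per order. It saves a factor of $n$ over the bound quoted in [18]. Faster and more involved schemes are known.

## 6 Conclusions

The complexity of privacy knapsack follows from the Cook–Levin theorem by a short, elementary argument. One equation per gate yields both hardness results, and one induction yields the single-block scheme. DPack is nearly optimal on one block when the weights are equal, and a small change extends that guarantee to arbitrary weights.

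## A Formal Proofs

In both reductions, every demand and capacity is the same at all orders. Eq. 1 then imposes one ordinary inequality per block.

**Property 1.** *Deciding privacy knapsack is NP-hard, even with one block.*

*Proof.* Let $C$ be a circuit with NAND gates $1,\dots,G$, where gate $G$ computes the output. Introduce a 0/1 variable for each circuit input and each gate output. Among these variables, let $x_g,y_g$ denote the inputs of gate $g$, and let $z_g$ denote its output. Add a fresh 0/1 variable $s_g$ for each gate.

By Eq. 2, $C$ is satisfiable exactly when some assignment has $z_G=1$ and $x_g+y_g+2z_g+s_g=3$ for all $g$. Under any assignment, each left-hand side lies in $\{0,\dots,5\}$. By uniqueness of decimal expansions, the system is equivalent to the single equation

$$z_G+\sum_{g=1}^G10^g\,(x_g+y_g+2z_g+s_g)=t,\qquad t:=1+3\sum_{g=1}^G10^g. \tag{4}$$

Number the variables $1,\dots,k$, and let $a_i$ be the total coefficient of variable $i$ in Eq. 4. Every variable occurs, and its coefficient inside each parenthesis is at most 2, so $0<a_i\le t$. These numbers have at most $G+1$ digits and can be computed in polynomial time. Identifying an assignment with its set of ones, we obtain

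$$C\text{ is satisfiable}\iff a(S)=t\text{ for some }S\subseteq[k]. \tag{5}$$

Create one block of capacity $t$, and give task $i\in[k]$ demand $a_i$ and weight $a_i$. An allocation $S$ is feasible and has weight at least $t$ exactly when $a(S)=t$. Hence $w^{\max}\ge t$ if and only if $C$ is satisfiable. ∎

**Property 2.** *With one block, privacy knapsack has an FPTAS that uses $O(|A|\,n^2(1+1/\eta))$ arithmetic operations.*

*Proof.* We analyze Alg. 1. Let $S$ be an optimal allocation, and let $\alpha$ be an order at which it fits. Put $S_{>i}=S\setminus[i]$. We claim that after step $i$, the list $L_\alpha$ contains a set $K_i\subseteq[i]$ such that

$$K_i\cup S_{>i}\ \text{ fits at }\alpha\text{ and has weight at least }(1-i/N)\,w^{\max}.$$

For $i=0$, take $K_0=\emptyset$. For $i\ge1$, let $K'=K_{i-1}\cup(S\cap\{i\})$, so that $K'\cup S_{>i}=K_{i-1}\cup S_{>i-1}$. This union fits at $\alpha$, so $K'$ fits too and belongs to the extended list.

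Let $K_i$ be the set kept from the group of $K'$, or $K'$ itself if $W=0$. Replacing $K'$ by $K_i$ does not increase the demand. It lowers the weight by at most $W/N$, and $W\le w^{\max}$ because all listed sets are feasible. This proves the claim.

Since $n/N\le\eta/(1+\eta)$, the output has weight at least $w(K_n)\ge w^{\max}/(1+\eta)$.

A list holds at most $N+1$ sets after pruning, and at most twice as many before. Store each set as its weight, its demand, its last task, and a pointer to the set it extends. Each step then takes $O(N)$ operations, for a total of $O(|A|\,nN)$. The stored weights and demands are sums of input numbers, so they have polynomial bit length. ∎

**Property 3.** *For each fixed $m\ge2$, an FPTAS for privacy knapsack with $m$ blocks would imply P = NP, even if it handled only unit weights.*

*Proof.* Given $C$, take $a_1,\dots,a_k$ and $t$ from Eq. 5, and add the fillers $a_{k+1}=\dots=a_{2k}=0$. Create $2k$ tasks of weight 1. Task $i$ demands $a_i$ from block 1, which has capacity $t$. It demands $t-a_i\ge0$ from each other block, which has capacity $(k-1)t$. An allocation $S$ is then feasible exactly when

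$$(|S|-k+1)\,t\ \le\ a(S)\ \le\ t. \tag{6}$$

So no feasible allocation has more than $k$ tasks, and an allocation of $k$ tasks is feasible exactly when $a(S)=t$. Fillers extend any subset of $[k]$ to size $k$ without changing its sum. By Eq. 5, $w^{\max}=k$ if $C$ is satisfiable, and $w^{\max}\le k-1$ otherwise.

Run the FPTAS with $\eta=1/k$, which takes polynomial time. If $C$ is satisfiable, the output has weight at least $k/(1+1/k)>k-1$. Otherwise it has weight at most $k-1$. This decides circuit satisfiability, so P = NP. ∎
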